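# What prior near-ignorance can learn from censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

The near-ignorance Dirichlet process (IDP) reports the range of posterior inferences obtained as the base measure of a Dirichlet prior varies freely. We determine the large-sample limit of this range under general censoring, where the observations are i.i.d. random subsets of a compact space with no fixed boundary points. For fixed prior strength, and under an identifiability condition, the IDP bounds on continuous functionals converge to the extremes over all solutions of Efron's self-consistency equation. For strength proportional to the sample size, we find the limit without that condition.

Under independent censoring, the IDP learns an identifiable distribution if and only if observations can be arbitrarily precise throughout its support and observed sets of probability zero are single points. The same criterion holds for every representation-invariant set of priors that excludes no complete sample and learns uniformly from complete data. We also show that the limiting imprecision is unavoidable for confidence intervals that assume only weakly non-informative censoring. For current status data with uniform lifetimes and inspection times, the upper and lower survival curves end up exactly 1/2 apart.

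*Keywords:* Prior near-ignorance; Dirichlet process; Interval censoring; Self-consistency; Coarsening at random; Bayesian robustness.

## 1. Introduction

In many studies the time of the event of interest is never seen. In an HIV cohort, infection is only known to lie between a negative and a positive test. In a prevalence survey, each individual is tested once. An analyst who finds that a conclusion from such data depends on the prior will be asked whether a larger study would settle it. The goal of this work is to answer that question for models of prior near-ignorance.

The IDP [1] is the set of all Dirichlet process (DP) priors [2] of a given strength, and it extends Walley's imprecise Dirichlet model [3]. Mangili, Benavoli, de Campos and Zaffalon [4] applied it to right-censored lifetimes, following an earlier discrete treatment [5]. Their explicit formulas show that the upper and lower survival curves enclose the Kaplan–Meier estimator and merge with it as the number at risk grows. In contrast, Piatti, Zaffalon, Trojani and Hutter [6] showed that imperfect observation of a categorical variable can leave near-ignorance inferences vacuous, and characterized this for predictive inferences in the imprecise Dirichlet model. Neither result says how much is eventually learned under other forms of censoring.

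Other work concerns a single prior. DP estimators are consistent under right censoring [7], and posterior consistency has been studied for interval censoring [8]. Pruitt found an inconsistent DP estimator for bivariate censored data (see [9]). Zhou [10] showed that the nonparametric maximum likelihood estimator need not be a limit of DP estimators in finite samples. For a different imprecise method, Loots and Coolen [11] recently left open whether their bounds merge under interval censoring. The difficulty with the IDP is that its extreme priors depend on the data and need have no mass near the truth, so the usual consistency arguments do not apply.

Our first contribution is the exact limit of the IDP, for observed sets with no fixed boundary points and, when the strength is fixed, under an identifiability condition. The limit is described by the self-consistency equation of Efron [12] and Turnbull [13]. This equation can have many solutions, and those that do not maximize the likelihood are normally discarded [14]. We show that the IDP retains all of them and nothing else.

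Our second contribution is a necessary and sufficient condition for learning an identifiable distribution under independent censoring. It can be checked from the study design, and it applies to every representation-invariant set of priors that behaves well on complete data. Exact death times turn out to be neither necessary nor sufficient.

Finally, we show that the remaining imprecision is forced on any confidence interval that assumes only a weak form of non-informative censoring. We also derive consequences for the IDP test of [4] and its robustness index $s_{max}$.

## 2. Robust inference from arbitrarily censored data

Let $\mathbb X$ be a compact metric space, for instance a time interval or a product of time and covariate intervals. Let $\mathbb P$ be the compact space of probability measures on $\mathbb X$ with the weak topology, and write $Pf=\int f\,dP$.

We observe i.i.d. records $Z_1,Z_2,\dots$ with law $Q$ on a standard Borel space. A record $z$ says that the unobserved value lies in a nonempty set $A(z)\subset\mathbb X$. We write $A=A(Z)$ and $A_i=A(Z_i)$, and assume that the graphs of $A$, its interior and its closure are Borel. Expectation under $Q$ is denoted by $E$, and $E[g;T]$ means $E[gI_T]$. Throughout the paper we assume that there are no fixed boundary points:

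$$Q(x\in\partial A)=0\quad\text{for every }x\in\mathbb X. \tag{B}$$

This holds on finite spaces. It also holds for the usual intervals and boxes when event, censoring and inspection times have continuous distributions. Administrative censoring is covered by representing survival beyond the end of the study by an isolated point.

A prior $\mu$ on $\mathbb P$ is *compatible* with the data if the posterior

$$\mu(dP\mid \mathbf Z_n)\ \propto\ \prod_{i=1}^n P(A_i)\,\mu(dP) \tag{1}$$

can be normalized. For a set of priors, $\underline\Pi_n,\overline\Pi_n$ and $\underline{\mathscr E}_n,\overline{\mathscr E}_n$ denote the lower and upper posterior probabilities and expectations over its compatible members.

**Definition 1** ([1, 4]). *The IDP of strength $s>0$ is the set of priors $\mathrm{Dp}(\alpha)$ with $\alpha(\mathbb X)=s$.* ■

The prior $\mathrm{Dp}(\alpha)$ is compatible exactly when every $\alpha(A_i)$ is positive. An exact observation thus requires an atom of $\alpha$. The atom may be arbitrarily small, and letting it vanish gives the usual DP update employed in [4].

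### 2.1. Limit of the posterior bounds

A distribution is self-consistent if it is reproduced when it is used to impute the censored values. We allow any imputation in a set of probability zero, and a proportion $\sigma$ of fictitious observations.

**Definition 2.** *For $\sigma\ge0$, let $\mathcal S_\sigma$ be the set of $P\in\mathbb P$ such that*

$$(1+\sigma)P=\sigma\beta+E[\kappa_Z] \tag{2}$$

*for some $\beta\in\mathbb P$ and some Markov kernel $\kappa$ with the following property: for almost every $z$, $\kappa_z$ is carried by the closure of $A(z)$, and equals $P(\cdot\mid A(z))$ if $P(A(z))>0$. The elements of $\mathcal S=\mathcal S_0$ are called self-consistent.* ■

Put

$$D_P(x)=E\left[\frac{I_A(x)}{P(A)};\,P(A)>0\right],\qquad \lambda=E[\kappa_Z;\,P(A)=0].$$

Then (2) is the identity of measures

$$(1+\sigma-D_P)\,P=\sigma\beta+\lambda. \tag{3}$$

For fixed prior strength we use the following identifiability condition.

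**(I)** If $P\in\mathcal S$, and $P'\in\mathbb P$ is carried by the support of $P$, satisfies $P'(A)=P(A)$ almost surely and coincides with $P$ on $\{D_P<1\}$, then $P'=P$.

**Proposition 1.** *Each of the following implies (I).*

1. *The function $z\mapsto P(A(z))$, known up to $Q$-null sets, determines $P$.*
2. *The set $A$ almost surely has empty interior.*
3. *$\mathbb X\subset\mathbb R$, the observed sets are intervals of $\mathbb X$, and for all $x<y$ in $\mathbb X$ there is positive probability that $A$ meets $[x,y]\cap\mathbb X$ without containing it.* ■

The third case covers any mixture of exact, left-, right- and interval-censored lifetimes whose endpoints fill out the time axis. All proofs are in Section 5.

**Theorem 1.** *Assume (B), and consider the IDP with strengths $s_n$ such that $\inf_n s_n>0$ and $s_n/n\to\sigma\in[0,\infty)$. The set $\mathcal S_\sigma$ is nonempty and compact, and the following hold almost surely.*

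*(i) $\underline\Pi_n(V)\to1$ for every open $V$ containing $\mathcal S_\sigma$.*

*(ii) If $\sigma>0$, or if (I) holds, then $\overline\Pi_n(V)\to1$ for every open $V$ meeting $\mathcal S_\sigma$.*

*Hence, under the assumption of (ii), every continuous $\Phi:\mathbb P\to\mathbb R$ satisfies*

$$\underline{\mathscr E}_n[\Phi]\to\min_{\mathcal S_\sigma}\Phi,\qquad \overline{\mathscr E}_n[\Phi]\to\max_{\mathcal S_\sigma}\Phi. \tag{4}$$

■

No model for the censoring mechanism is assumed. A fixed strength corresponds to $\sigma=0$, so the limit does not depend on its value. Condition (I) cannot simply be omitted. If $A=\mathbb X$ always, then $\mathcal S=\mathbb P$, but the posterior is a DP of fixed strength and cannot concentrate at a nondegenerate law.

### 2.2. Conditions for learning

To show that failure to learn is not a peculiarity of Dirichlet priors, we consider a wider family of models. In the next definition, $X_1,X_2,\dots$ are i.i.d. from $P$ given $P\sim\mu$.

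**Definition 3.** *A set $\mathscr T$ of priors is an invariant model if it has the following properties.*

*(M1) If $\mu\in\mathscr T$ and $\varphi:\mathbb X\to\mathbb X$ is Borel, the law of $P\circ\varphi^{-1}$ under $\mu$ belongs to $\mathscr T$.*

*(M2) Every complete sample $x_1,\dots,x_n$ has positive probability under some $\mu\in\mathscr T$.*

*(M3) There are $\epsilon_n\to0$ such that, for all $\mu\in\mathscr T$ and all Borel $f:\mathbb X\to[0,1]$,*

$$\mathscr E_\mu\Big[\Big(Pf-\frac1n\sum_{i}f(X_i)\Big)^2\,\Big|\,X_1,\dots,X_n\Big]\le\epsilon_n\quad\text{almost surely.}$$

■

Property (M1) is a form of Walley's representation invariance [3]. Applied to constant maps, it gives prior ignorance in the sense of [4].

The IDP of fixed strength is an invariant model, with $\epsilon_n=1/(4n)+s^2/n^2$. So is the set of all mixtures of DPs of strength at most $s$. A further example is the set of priors having a density between $1/c$ and $c$ with respect to a member of the IDP, for a fixed $c\ge1$.

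Censoring is *independent* if $Z=\zeta(X,Y)$, where $X\sim P_0$, the variable $Y$ is independent of $X$, the map $\zeta$ is Borel, and

$$A(\zeta(x,y))=\{x':\zeta(x',y)=\zeta(x,y)\}.$$

Thus $Y$ determines a partition of $\mathbb X$, and we observe the cell containing $X$. The law $P_0$ is *identifiable* if no other law of $X$ gives the same law of $Z$, the law of $Y$ being fixed. A model *learns* $P_0$ if, almost surely, $\underline\Pi_n(V)\to1$ for every neighborhood $V$ of $P_0$.

**Theorem 2.** *Assume (B) and independent censoring, and let $P_0$ be identifiable. An invariant model learns $P_0$ if and only if both of the following hold.*

*(a) Every open set of positive $P_0$-probability contains $A$ with positive probability.*

*(b) Almost surely, either $P_0(A)>0$ or $A$ is a single point.*

*If either condition fails, then $\underline\Pi_n(V)\to0$ almost surely for some neighborhood $V$ of $P_0$.* ■

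In this setting, all invariant models therefore learn from exactly the same designs.

### 2.3. Unavoidable imprecision

Consider a joint law of $(X,Z)$ in which $X$ has a finitely supported law $P'$. Call it *weakly non-informative* if $P'(A)>0$ almost surely and the law of $X$ given $Z$ is $P'(\cdot\mid A)$. The record then tells us nothing beyond $X\in A$. This is the weak form of coarsening at random, whose connection with maximum likelihood on finite spaces is studied in [15, 16].

**Theorem 3.** *Suppose that for each $x$ some record has $A=\{x\}$; these records may have $Q$-probability zero. Let $\Phi$ be continuous. Let $C_n$ be a closed interval, computed from $n$ records, that covers $\Phi(P')$ with probability at least $1-\gamma$ under every weakly non-informative law. Then, for every $Q$ satisfying (B),*

$$Q^n\big(\Phi(P)\in C_n\big)\ge1-\gamma\quad\text{for every }P\in\mathcal S.$$

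*In particular, $C_n$ contains $[\min_{\mathcal S}\Phi,\max_{\mathcal S}\Phi]$ with probability at least $1-2\gamma$.* ■

Independence of the censoring is a stronger assumption, and it can permit consistent estimation when $\mathcal S$ is large [14]. By Theorem 2, an invariant model cannot learn $P_0$ even then, unless (a) and (b) hold.

### 2.4. Comparison of survival curves

Let $\mathbb X\subset\mathbb R$, and take two independent samples of size $n$ with limit sets $\mathcal S_\sigma$ and $\mathcal S'_\sigma$. Let $H$ be the set of pairs of laws for which $\Pr(X<X')>1/2$.

The IDP test [4] gives the two groups independent priors of strength $s$. For $0<\gamma<1$, it declares $H$ if the lower posterior probability of $H$ exceeds $1-\gamma$. It is indeterminate if only the upper probability does. Let $s_{max}$ be the supremum of the $s$ such that $H$ is declared at all strengths up to $s$, or zero if there is no such $s$.

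**Corollary 1.** *If both samples satisfy (B), each of the following holds almost surely for all large $n$.*

1. *Let $\sigma>0$. If $\mathcal S_\sigma\times\mathcal S'_\sigma\subset H$, then $s_{max}\ge\sigma n$. If some pair in $\mathcal S_\sigma\times\mathcal S'_\sigma$ has $\Pr(X\le X')<1/2$, then $s_{max}\le\sigma n$.*
2. *Let $s$ be fixed and let both samples satisfy (I). If $\mathcal S\times\mathcal S'\subset H$, the test declares $H$. If $\mathcal S\times\mathcal S'$ meets $H$ and also contains a pair with $\Pr(X\le X')<1/2$, the test is indeterminate.* ■

An indeterminate outcome is interpreted in [4] as a reason to collect more data. In the last case above, more data of the same kind will not resolve it.

## 3. Examples

In these examples, lifetimes lie in $[0,1]$ and have a continuous, strictly increasing distribution function $F_0$. Censoring is independent, the strength is fixed, and $S(t)$ denotes the survival probability at $t\in(0,1)$.

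**Example 1** (one inspection). Each individual is examined at a time $Y$ with a continuous, strictly increasing distribution function $G$ on $[0,1]$. Thus $A$ is $[0,Y]$ or $(Y,1]$. Theorem 1 gives (see Section 5.7)

$$\underline{\mathscr E}_n[S(t)]\to\Pr(X>Y\mid Y>t),\qquad \overline{\mathscr E}_n[S(t)]\to\Pr(X>Y\mid Y\le t). \tag{5}$$

If $X$ and $Y$ are uniform, the limits are $(1-t)/2$ and $1-t/2$, which differ by $1/2$ at every $t$. Some quantities are nevertheless learned. When $Y$ is uniform, all self-consistent laws have the same mean, so both IDP bounds on the mean lifetime converge to its true value.

**Example 2** (two inspections). If two inspection times $U<V$ have a positive density on the whole triangle $0<u<v<1$, then (a) and (b) hold. Every invariant model learns $F_0$, although no death time is ever observed. If the protocol imposes any positive minimum on $V-U$, then (a) fails and no invariant model learns $F_0$.

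**Example 3** (a continuous covariate). Under right censoring at a time $Y$ as in Example 1, (a) and (b) hold, in agreement with [4]. Now also record a continuously distributed covariate $W\in[0,1]$, and place the IDP on the joint law of covariate and lifetime. A censored record becomes $\{W\}\times(Y,1]$, so (b) fails.

All observed sets have empty interior. Hence (I) holds and $\mathcal S$ consists of all possible imputations. The extreme imputations place censored deaths at $Y$ or at $1$, so the IDP bounds on $S(t)$ converge to Peterson's bounds [17],

$$\Pr(\min(X,Y)>t)\quad\text{and}\quad 1-\Pr(X\le t,\,X\le Y).$$

This happens even if the covariate is irrelevant.

## 4. Conclusions

Under (B) and (I), the large-sample content of the IDP is the set of self-consistent distributions. Its agreement with Kaplan–Meier reflects the uniqueness of the self-consistent solution under right censoring. For other identifiable designs with independent censoring, conditions (a) and (b) decide whether prior dependence disappears, and changing to another invariant model does not change the answer. We have not obtained rates of convergence, or the exact limit for fixed strength when (I) fails.

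## 5. Supplementary material: proofs

### 5.1. Tools

The infima and suprema below are universally measurable, and we complete all probability spaces. We use three standard facts about $P\sim\mathrm{Dp}(\alpha)$ with $a=\alpha(\mathbb X)$.

- The posterior given $X_1,\dots,X_n$ is $\mathrm{Dp}(\alpha+\sum_i\delta_{X_i})$. For $0\le f\le1$, $Pf$ has mean $\alpha f/a$ and variance at most $1/(4(a+1))$ [2].
- If $x\sim\alpha/a$, $w\sim\mathrm{Beta}(1,a)$ and $P$ are independent, then $(1-w)P+w\delta_x\sim\mathrm{Dp}(\alpha)$ [18].
- If $\alpha_k\to\alpha\neq0$ weakly, then $\mathrm{Dp}(\alpha_k)\to\mathrm{Dp}(\alpha)$ weakly [19, Ch. 4].

By (B) and Fubini's theorem, every fixed finite measure gives $\partial A$ mass zero almost surely. By (B) and Fatou's lemma, $D_P$ is lower semicontinuous. Thus (3) implies

$$D_P\le1+\sigma\ \text{ on the support of }P,\qquad P\in\mathcal S_\sigma. \tag{6}$$

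The first lemma says that every posterior is approximately self-consistent. It uses the two conditional laws that underlie the Gibbs sampler of Doss [20].

**Lemma 1.** *Let $f:\mathbb X\to[0,1]$ be Borel. For any data and any compatible $\mathrm{Dp}(\alpha)$ of strength $s$,*

$$\mathscr E\Big[\Big(Pf-\frac{\alpha f+\sum_iP(f\mid A_i)}{s+n}\Big)^2\,\Big|\,\mathbf Z_n\Big]\le\frac1{4(s+n+1)}.$$

*For a compatible member of an invariant model, the posterior second moment of $Pf-n^{-1}\sum_iP(f\mid A_i)$ is at most $\epsilon_n$.*

*Proof.* Draw $P$ from the prior and $X_1,\dots,X_n$ from $P$. Condition on the event that $X_i\in A_i$ for all $i$, which has positive probability. Then $P$ has the law (1).

The law of $P$ given the $X_i$ is unchanged by this conditioning. Hence

$$T=Pf-\frac{\alpha f+\sum_if(X_i)}{s+n}$$

has second moment at most $1/(4(s+n+1))$. Given $P$, the variable $X_i$ now has law $P(\cdot\mid A_i)$. Jensen's inequality for the conditional mean of $T$ given $P$ proves the first claim. The second follows in the same way from (M3). ■

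The second lemma is Wald's local form of the strong law [21].

**Lemma 2.** *Let $g(\theta,z)$ be bounded and jointly measurable, with $\theta$ in a compact metric space. Suppose that $g(\cdot,z)$ is lower semicontinuous at $\theta^*$ for almost every $z$. For each $\eta>0$ there is an open $U\ni\theta^*$ with $E\inf_Ug(\cdot,Z)>Eg(\theta^*,Z)-\eta$. Almost surely, for all large $n$,*

$$\inf_{\theta\in U}\frac1n\sum_ig(\theta,Z_i)>Eg(\theta^*,Z)-\eta.$$

*Proof.* Apply monotone convergence along shrinking balls, and then the strong law to $\inf_Ug(\cdot,Z_i)$. ■

When $g$ is continuous at $\theta^*$, applying the lemma to $\pm g$ gives a two-sided bound.

**Lemma 3.** *Let $P(A)$ and $P'(A)$ be positive on an event $T$. For a constant $c$, put*

$$u(x)=c-E[I_A(x)/P(A);T],\qquad u'(x)=c-E[I_A(x)/P'(A);T].$$

*Suppose that $u,u'\ge0$ almost everywhere for $P+P'$. Then*

$$\int(u'-u)\,d(P-P')=-E\left[\frac{(P(A)-P'(A))^2}{P(A)P'(A)};T\right]\le0. \tag{7}$$

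*If also $uP=u'P'$, then $P(A)=P'(A)$ almost surely on $T$, $u=u'$, and $P=P'$ on $\{u>0\}$.*

*Proof.* The functions $u,u'$ lie in $[0,c]$ almost everywhere, so Fubini's theorem gives (7). Let $p,p'$ be the densities of $P,P'$ with respect to $P+P'$. If $up=u'p'$, then

$$u'p+up'\ge2\sqrt{up\,u'p'}=up+u'p'.$$

The left side of (7) is then nonnegative, so both sides vanish. Hence $P(A)=P'(A)$ almost surely on $T$. It follows that $u=u'$ and $u(P-P')=0$. ■

### 5.2. Proof of Theorem 1(i)

For continuous $f$, let $m_f(P,z)=P(f\mid A(z))$ if $P(A(z))>0$, and $m_f(P,z)=\inf_{A(z)}f$ otherwise. We claim that $P\in\mathcal S_\sigma$ if and only if

$$(1+\sigma)Pf\ge E\,m_f(P,Z)\quad\text{for all continuous }f:\mathbb X\to[0,1]. \tag{8}$$

Necessity follows from (2). For sufficiency, apply (8) to a positive multiple of $\max f-f$. The signed measure $\rho=(1+\sigma-D_P)P$ then satisfies

$$\rho f\le\sigma\max f+E\big[\sup\nolimits_Af;\,P(A)=0\big]\quad\text{for all }f\in C(\mathbb X).$$

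We use Strassen's theorem [22, Theorem 1]: on a separable Banach space, a continuous linear functional dominated by the integral of a measurable, integrably bounded family of sublinear functionals is the integral of a measurable family of linear functionals dominated by them. A linear functional dominated by $f\mapsto\sup_Af$ is a probability measure on the closure of $A$. This gives (3) and proves the claim.

Let $P^*\notin\mathcal S_\sigma$, and choose $f$ violating (8). If $P^*(\partial A(z))=0$, then $m_f(\cdot,z)$ is lower semicontinuous at $P^*$. Indeed, it is continuous there when $P^*(A(z))>0$, and otherwise it takes its smallest possible value there.

Lemma 2 now gives an open $U\ni P^*$ on which (8) fails, so $\mathcal S_\sigma$ is closed. We can also choose $U$ and $\eta>0$ so that, almost surely for large $n$,

$$\frac1n\sum_im_f(P,Z_i)-\Big(1+\frac sn\Big)Pf\ge\eta\quad\text{for all }P\in U\text{ and }s\le s_n.$$

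Since $\alpha f\ge0$, Lemma 1 and Markov's inequality bound the posterior probability of $U$ by $(n+s_n)/(4\eta^2n^2)$. This bound is uniform over all compatible DPs of strength at most $s_n$.

Countably many such $U$ cover the complement of $\mathcal S_\sigma$, and finitely many of them cover the compact set $\mathbb P\setminus V$. This proves (i). If $\mathcal S_\sigma$ were empty, taking $V=\emptyset$ would give a contradiction.

By the second part of Lemma 1, the same argument proves (i), with $\sigma=0$, for every invariant model. ■

### 5.3. Proof of Theorem 1(ii)

Since $\mathbb P$ has a countable base, it suffices to treat one open $V$. Fix $P\in V\cap\mathcal S_\sigma$, with $\beta,\kappa,\lambda$ as in (2)–(3), and take $\beta=P$ if $\sigma=0$. In all cases $\beta\ll P$.

Let $K$ be the support of $P$. For $0<\varepsilon\le1/2$, the measure $\beta_\varepsilon=(1-\varepsilon)\beta+\varepsilon P$ has the same null sets as $P$. Call a record *null* if $P(A)=0$, and let $N_n$ be the set of null indices up to $n$.

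**Step 1: construction of a posterior.** Enlarge the probability space by drawing $\xi_i\sim\kappa_{Z_i}$, independently given the records. The law of $\xi_i$ is at most $(1+\sigma)P$. Hence, almost surely, $\xi_i\in K$, and for $j\ne i$ the point $\xi_i$ lies outside $\partial A_j$. If $j\neq i$ is null, then $\xi_i$ lies outside the closure of $A_j$. Define

$$\alpha_n=s_n\beta_\varepsilon+\sum_{i\in N_n}\delta_{\xi_i},\qquad \Pi_n^*(dP')\propto\prod_{i\notin N_n}P'(A_i)\ \mathrm{Dp}(\alpha_n)(dP').$$

For $i\in N_n$, choose $x_i\in A_i$ close to $\xi_i$ and outside the other null sets. Let $\nu$ be uniform on these points, or let $\nu=P$ if there are none. For $0<t<1$, the measure $\alpha=s_n((1-t)\beta_\varepsilon+t\nu)$ defines a compatible member of the IDP. On a null set $A_i$ it charges only $x_i$. By conjugacy, its posterior is proportional to

$$\prod_{i\notin N_n}P'(A_i)\ \mathrm{Dp}\Big(\alpha+\sum_{i\in N_n}\delta_{x_i}\Big)(dP').$$

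Keep $n$ fixed and let $t\to0$ and $x_i\to\xi_i$. The DP converges weakly to $\mathrm{Dp}(\alpha_n)$. Under this limit the bounded likelihood is almost surely positive and continuous, because $\alpha_n(A_i)>0$ and $\alpha_n(\partial A_i)=0$ for $i\notin N_n$. These IDP posteriors therefore converge weakly to $\Pi_n^*$, and

$$\overline\Pi_n(V)\ge\Pi_n^*(V). \tag{9}$$

**Step 2: its possible limits.** For $P^*\in\mathbb P$, put

$$D^*(x)=E[I_A(x)/P^*(A);\,P(A)>0],$$

with the conventions $1/0=\infty$ and $0/0=0$. Let $\mathcal C$ be the set of $P^*$ carried by $K$ such that

$$D^*\le1+\sigma\quad\text{on }K, \tag{10}$$

$$(1+\sigma-D^*)P^*=\sigma\beta_\varepsilon+\lambda. \tag{11}$$

Condition (10) is the analogue of Lindsay's gradient condition for a maximum likelihood estimator [23]. We show that each $P^*\notin\mathcal C$ has a neighborhood $U$ with $\Pi_n^*(U)\to0$ almost surely. This is immediate if $P^*$ is not carried by $K$, since $\alpha_n$ is.

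Suppose that (10) fails at $x^*\in K$. Under $\mathrm{Dp}(\alpha_n)$, the likelihoods of $P'$ and of $(1-w)P'+w\delta_x$ have the same expectation, by the second fact of Section 5.1. Dividing by this expectation and substituting $t=w/(1-w)$ gives

$$\int\Pi_n^*(dP')\int\alpha_n(dx)\int_0^\infty(1+t)^{-(n+s_n+1)}\prod_{i\notin N_n}\Big(1+\frac{tI_{A_i}(x)}{P'(A_i)}\Big)\,dt=1. \tag{12}$$

By monotone convergence there are $\delta,t_0,\eta>0$ such that

$$g(x,P',z)=I_{\{P(A(z))>0\}}\log\Big(1+\frac{t_0I_{A(z)}(x)}{P'(A(z))+\delta}\Big)$$

satisfies $Eg(x^*,P^*,Z)>(1+\sigma)t_0+2\eta$. The function $g$ is bounded, and it is continuous at $(x^*,P^*)$ for almost every $z$. Lemma 2 gives a neighborhood $O\times U$ of this point on which the sample mean of $g$ eventually exceeds $(1+\sigma)t_0+\eta$.

Restrict the two inner integrals in (12) to $x\in O$ and $t_0\le t\le t_0+1/n$. For $P'\in U$, their value is at least

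$$\frac{s_n\beta_\varepsilon(O)}n\exp\Big\{n(1+\sigma)t_0+n\eta-(n+s_n+1)\Big(t_0+\frac1n\Big)\Big\}=e^{n\eta+o(n)},$$

because $\beta_\varepsilon(O)>0$. Thus (12) forces $\Pi_n^*(U)\to0$.

Suppose next that (10) holds but (11) fails. Integrating (10) against $P$ shows that $P^*(A)>0$ almost surely on $\{P(A)>0\}$. Hence, for continuous $f$, the function $m_f(\cdot,z)$ is continuous at $P^*$ for almost every non-null $z$.

Choose a continuous $f:\mathbb X\to[0,1]$ that distinguishes the two sides of (11). By Lemma 2 and the strong law,

$$\Big(1+\frac{s_n}n\Big)P'f-\frac{\alpha_nf}n-\frac1n\sum_{i\notin N_n}m_f(P',Z_i)$$

is eventually bounded away from zero on a neighborhood $U$ of $P^*$. Its second moment under $\Pi_n^*$ is $O(1/n)$, by Lemma 1 applied to $\mathrm{Dp}(\alpha_n)$ and the non-null records. Again $\Pi_n^*(U)\to0$.

By compactness, $\Pi_n^*(V)\to1$ whenever $\mathcal C\subset V$. In view of (9), it remains to arrange this inclusion.

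**Step 3: the possible limits are close to $P$.** Let $P^*\in\mathcal C$, $u=1+\sigma-D_P$ and $u^*=1+\sigma-D^*$. Both functions are nonnegative on $K$, by (6) and (10). Lemma 3 therefore applies with $T=\{P(A)>0\}$.

Suppose that $\sigma=0$. Then $uP=\lambda=u^*P^*$. Thus $P^*=P$ on $\{D_P<1\}$, and $P^*(A)=P(A)$ for almost all non-null records. The interior of a null set misses $K$, so $P^*(A)=0$ for almost all null records too. Condition (I) gives $P^*=P$.

Suppose that $\sigma>0$, and let $b=d\beta/dP$. By (3), $u\ge\sigma b$ almost everywhere for $P$, so $b$ is bounded. Equation (11) reads $u^*P^*=vP$, where

$$v=u+\varepsilon\sigma(1-b)\ge\sigma\big((1-\varepsilon)b+\varepsilon\big)>0.$$

Hence $u^*>0$ almost everywhere for $P$, and $r=v/u^*$ satisfies $rP\le P^*$. By (7),

$$0\ge\int\Big(\frac vr+ur-u-v\Big)dP=\int\Big(v\frac{(r-1)^2}r+\varepsilon\sigma(b-1)(r-1)\Big)dP.$$

Put $h=(1-r)_+$. Since $h^2\le(r-1)^2/r$ and $\int r\,dP\le1$, we obtain

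$$(1-\varepsilon)\int h^2d\beta+\varepsilon\int h^2dP\le\varepsilon\int h\,d\beta.$$

Pointwise, $\varepsilon h-(1-\varepsilon)h^2\le\varepsilon^2/2$, so $\int h^2dP\le\varepsilon/2$. As $P^*\ge(1-h)P$, the total variation distance between $P^*$ and $P$ is at most $\sqrt\varepsilon$. For small $\varepsilon$ this gives $\mathcal C\subset V$, which proves (ii).

The limits (4) follow by applying (i) and (ii) to the open sublevel and superlevel sets of $\Phi$. ■

### 5.4. Proof of Proposition 1

Case 1 is immediate. In case 2, $A\subset\partial A$, so $P(A)=0$ almost surely and $D_P=0$.

In case 3, take $P,P'$ as in (I) and put $\nu=P-P'$. Then $\nu(A)=0$ almost surely, and by (6), $D_P=1$ almost everywhere for $|\nu|$. Consider the left half-line ending just before $A$ and the one that just includes $A$. Almost surely they have the same $\nu$-measure, which we call $h_A$.

Let $\omega$ be the signed measure with $\omega(C)=\nu(C)^2|\nu|(C)$ for every left half-line $C$. It has total mass zero, and $|\omega|$ is bounded by a multiple of $|\nu|$. Therefore

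$$0=\int D_P\,d\omega=E\left[\frac{h_A^2\,|\nu|(A)}{P(A)};\,P(A)>0\right].$$

Null records also have $|\nu|(A)=0$ almost surely. Thus, almost surely,

$$h_A=0\quad\text{or}\quad|\nu|(A)=0. \tag{13}$$

Suppose that $c=|\nu(-\infty,t_0]|>0$ for some $t_0$. Set

$$x=\sup\{t:|\nu|[t,t_0]\ge c/2\},\qquad y=\inf\{t:|\nu|(t_0,t]\ge c/2\}.$$

Then $x\le t_0<y$, and all nonempty intervals $[x,t)$ and $(t,y]$ have positive $|\nu|$-measure. In particular $x,y\in\mathbb X$. Moreover, $|\nu|(x,t_0]\le c/2$ and $|\nu|(t_0,y)\le c/2$. So every left half-line containing $x$ but not $y$ has nonzero $\nu$-measure.

Let $J=[x,y]\cap\mathbb X$, and say that $A$ *splits* $J$ if it meets $J$ without containing it. Such a set has $h_A\ne0$, and hence $|\nu|(A)=0$ by (13). It can therefore have neither $x$ nor $y$ in its interior. By (B), it almost surely contains neither point, and so lies inside $J$.

Integrating $D_P=1$ over $J$ against $|\nu|$ now gives $E[1/P(A);\,A\supset J]=1$. Evaluating (2) at the closed set $J$ yields

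$$P(J)\ge P(J)+Q(A\text{ splits }J),$$

which contradicts the hypothesis. Hence $\nu=0$. ■

### 5.5. Proof of Theorem 2

Here a record is called null if $P_0(A)=0$. Let $R_y$ be the union of the $P_0$-null cells of the partition determined by $y$. Conditioning on $Y$ gives

$$u_0(x):=1-D_{P_0}(x)=\Pr(x\in R_Y)\ge0\quad\text{for every }x.$$

The law of $X$ restricted to the null event is $\lambda_0=u_0P_0$. It has no atoms, because $P_0\{X\}\le P_0(A)=0$ on that event.

**Sufficiency.** By Section 5.2, it is enough to show that each $P\in\mathcal S$ equals $P_0$.

By (a) and (2), $P$ charges every closed ball of positive radius centered in the support of $P_0$. So the support of $P$ contains that of $P_0$. Almost surely, if $P_0(A)>0$, the interior of $A$ meets the support of $P_0$, and hence $P(A)>0$.

If $P_0(A)=0$, then $A=\{X\}$ by (b), and $X$ almost surely avoids the countably many atoms of $P$. Thus $P$ and $P_0$ have the same null records, and (3) becomes

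$$(1-D_P)P=\lambda_0=u_0P_0.$$

By (6), Lemma 3 applies. It shows that $P(A)=P_0(A)$ almost surely and that $P=P_0$ on $\{u_0>0\}$.

For almost every $y$, the first conclusion says that $P$ and $P_0$ give the same mass to each of the countably many cells outside $R_y$. By Fubini's theorem, $R_y\cap\{u_0=0\}$ is $(P+P_0)$-null for almost every $y$. The second conclusion therefore gives $P=P_0$ on $R_y$. Hence $P$ and $P_0$ induce the same law of $Z$, and identifiability gives $P=P_0$.

**Necessity.** Given any points $x_i\in A_i$, the model contains a compatible prior concentrated on laws carried by $\{x_1,\dots,x_n\}$. To obtain it, take a prior from (M2) and use (M1) to map all other points to $x_1$.

If (a) fails for an open set $O$, choose $x_i\in A_i\setminus O$. The resulting posterior gives probability zero to the neighborhood $\{P:P(O)>P_0(O)/2\}$ of $P_0$.

Suppose that (b) fails. We construct a measurable selection $\xi\in A$, equal to $X$ on non-null records, with two properties:

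- its law $\lambda_1$ on the null event differs from $\lambda_0$;
- almost surely, a null $A_i$ contains no selected point other than $\xi_i$.

If some fixed $x^*$ lies in a null $A$ with positive probability, put $\xi=x^*$ on that event and $\xi=X$ otherwise. The first property holds because $\lambda_1$ has an atom. The second holds because a null $A_i$ almost surely contains no $X_j$ with $j\ne i$.

If there is no such $x^*$, the second property holds for every selection, by independence. By the Jankov–von Neumann selection theorem, we can choose $\tilde X\in A\setminus\{X\}$ measurably on the null records that are not singletons. For some $f$ in a countable dense subset of $C(\mathbb X)$, the event $f(\tilde X)>f(X)$ has positive probability. Put $\xi=\tilde X$ on that event and $\xi=X$ otherwise. Then $\lambda_1f>\lambda_0f$.

Now take a compatible prior concentrated on laws carried by $\{\xi_1,\dots,\xi_n\}$. Take also a continuous $f:\mathbb X\to[0,1]$ with $\lambda_1f\ne\lambda_0f$. By Lemma 1, the posterior second moment of

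$$Pf-\frac1n\sum_{i\text{ null}}f(\xi_i)-\frac1n\sum_{i\text{ not null}}m_f(P,Z_i)$$

is at most $\epsilon_n$. At $P=P_0$ this quantity converges to $\lambda_0f-\lambda_1f\ne0$. By Lemma 2, it is eventually bounded away from zero on a fixed neighborhood of $P_0$. The posterior probability of that neighborhood therefore tends to zero. ■

### 5.6. Proof of Theorem 3

We compare $Q$ with a large random finite population, a device also used in distribution-free inference [24].

Let $P\in\mathcal S$ and $u=1-D_P$, and call $z$ null if $P(A(z))=0$. By (3), the measure $Q(dz)\kappa_z(dx)$ restricted to null records disintegrates as $u(x)P(dx)\tau_x(dz)$. Draw $x_1,\dots,x_M$ independently from $P$, and draw $z_j\sim\tau_{x_j}$ whenever $u(x_j)>0$. Let $P_M$ be the empirical law of the $x_j$.

Given these draws, generate $(X,Z)$ as follows. Choose $j$ uniformly and set $X=x_j$. Report $z_j$ with probability $u(x_j)$. With the remaining probability $D_P(x_j)$, report a non-null record according to the measure $I_{A(z)}(x_j)Q(dz)/P(A(z))$.

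Given a non-null report, $X$ has law $P_M(\cdot\mid A)$. Almost surely, the closure of $A(z_j)$ contains $x_j$ and no other $x_k$. The scheme is therefore weakly non-informative if $x_j\in A(z_j)$ for every $j$ for which $z_j$ was drawn.

In general, move each such $x_j$ to a nearby point of $A(z_j)$ outside the other sets $A(z_k)$. Replace by an exact record every non-null report whose set separates some point from its displaced version. The modified scheme is weakly non-informative. By (B), the probability of a replacement tends to zero with the displacements.

The coverage assumption and the continuity of $\Phi$ thus imply that, in the original scheme,

$$\Pr\big(\operatorname{dist}(\Phi(P_M),C_n)\le\delta\big)\ge1-\gamma\quad\text{for every }\delta>0.$$

Now average over the draws. The $n$ chosen indices are distinct with probability at least $1-n^2/M$, and given this event the reports are i.i.d. from $Q$. As $M\to\infty$, $P_M\to P$ almost surely. Hence

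$$Q^n\big(\operatorname{dist}(\Phi(P),C_n)\le2\delta\big)\ge1-\gamma.$$

Letting $\delta\to0$ proves the first claim. The second follows by applying it to a minimizer and a maximizer of $\Phi$ on $\mathcal S$. ■

### 5.7. Proofs of Corollary 1 and of (5)

The sets $H$ and $\{\Pr(X\le X')<1/2\}$ are disjoint and open, by the portmanteau theorem. If $H$ contains the compact set $\mathcal S_\sigma\times\mathcal S_\sigma'$, it contains a product of open neighborhoods of the two factors. Its lower posterior probability then tends to one, uniformly over strengths up to $s_n$, by Section 5.2.

If either open set meets $\mathcal S_\sigma\times\mathcal S_\sigma'$, its upper posterior probability tends to one, by Theorem 1(ii) for each group. Taking $s_n=\sigma n$ or $s_n=s$ proves Corollary 1. ■

In Example 1, condition (I) holds by case 1 of Proposition 1. Let $P\in\mathcal S$ have distribution function $F$ and support $K$. Every neighborhood of $0$ or $1$ contains $A$ with positive probability, so $0,1\in K$. Thus there are almost surely no null records, and

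$$D_P(x)=\int_x^1\frac{F_0}F\,dG+\int_0^x\frac{1-F_0}{1-F}\,dG.$$

By (6) at $0$ and $1$, both integrands are integrable, so $D_P$ is continuous. By (3), $D_P=1$ on $K$. Hence

$$\int_a^b\frac{F_0-F}{F(1-F)}\,dG=0\quad\text{for all }a<b\text{ in }K.$$

If $(a,b)$ is a gap of $K$, then on $[a,b)$ the function $F$ equals the $G$-average of $F_0$ over that gap. Any other $t\in(0,1)$ is a limit from the right of points of $K$, and right continuity gives $F(t)=F_0(t)$. It follows that $\int F\,dG=\int F_0\,dG$, which proves the claim about the mean. Since $F_0$ is increasing, it also follows that

$$\ell(t):=\Pr(X\le Y\mid Y\le t)\ \le\ F(t)\ \le\ \Pr(X\le Y\mid Y>t)=:k(t).$$

Conversely, for $0<r<1$, consider the law on $\{0,r,1\}$ with $F=\ell(r)$ on $[0,r)$ and $F=k(r)$ on $[r,1)$. It has $D_P=1$ at its three atoms, so it is self-consistent.

Taking $r$ on either side of $t$ approaches both bounds, since $\ell$ and $k$ are continuous. Applying (4) to continuous upper and lower approximations of $I_{(t,1]}$ proves (5). ■
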